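\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{The Optimal Memory Lifetime of a Network of Finite-State Synapses
Is Exponential in the Number of States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\section*{Abstract}
We consider a recurrent network that receives random binary stimuli with coding level $f$.
Each neuron has $N$ incoming synapses, and each synapse is a Markov chain with $M$ states driven by the two neurons it connects.
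For dense stimuli, signal-to-noise analysis limits the memory lifetime to the order $M\sqrt N$.
We show that the answer is different when the whole synaptic matrix is read.
Optimised over all plasticity rules and all estimators, the lifetime is $f^{-\Theta(M)}\sqrt N$ until it saturates at $N/f$, up to logarithmic factors.
Hence $\Theta(\log N/\log(1/f))$ states are necessary and sufficient to reach saturation.
This means $\Theta(\log N)$ states for dense stimuli, and a bounded number at any polynomially small coding level.
The lower bound is attained by an explicit rule with binary weights, from which the past stimuli are recovered exactly, in polynomial time and without any cue.
The upper bound holds even if the estimator is told the entire history of all neurons but one.
It rests on a bound on the total variation of a martingale and on a moment inequality for random products of contractions.

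\section{Introduction}

In the associative memories of \cite{willshaw} and \cite{hopfield}, the synaptic matrix is computed from a fixed list of patterns.
\cite{amitfusi} asked what happens when stimuli keep arriving and synapses have finitely many states.
Old stimuli are then overwritten.
For dense stimuli, the signal-to-noise ratio (SNR) of a neuron with $N$ synapses gives a lifetime of order $\log N$ for fast learning and $\sqrt N$ for slow learning; see \cite{fusi21} for a review.

Two remedies have been studied.
The first is sparse coding.
Binary synapses store a positive amount of information each when the coding level $f$ is of order $\log N/N$ \citep{amitfusi,dubreuil}.
The second is to give each synapse more states \citep{cascade,fusiabbott}.
Its limit was found by \cite{lahiri}: for $N$ independent synapses with $M$ states, the SNR lifetime is at most of order $M\sqrt N$.
By this criterion, a lifetime close to $N$ requires about $\sqrt N$ states.
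The model of \cite{benna} reaches $N/\log N$ with a logarithmic number of discrete variables per synapse, and thus with at least polynomially many joint states.

In a network, synapses that share a neuron are not independent.
\cite{amithuang} computed the effect of these correlations on the synaptic currents, and \cite{savin} showed that recall can be very poor if they are ignored.
\cite{helson} treated them rigorously for binary synapses.
He defined the lifetime through the two error probabilities of a statistical test, and proved lower bounds of order up to $1/f^2$ for a threshold test on the current of one neuron.
His discussion raises two further questions.
What happens when the whole network is observed, so that the correlations become essential?
And how much longer can memories last in a more complex model?

We keep Helson's error criterion and optimise over all local rules with $M$ states and all estimators that read the whole matrix.
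We find that the optimal lifetime grows exponentially in $M$, and no faster (Theorems~\ref{th:upper} and~\ref{th:lower}).
For dense stimuli, $O(\log N)$ states, that is $O(\log\log N)$ bits per synapse, allow exact recall of the last $cN/\log N$ stimuli.
This is the order of the exact-recall capacity of the Hopfield model with unbounded weights \citep{mceliece}.
For $f=N^{-\alpha}$, a bounded number of states suffices to store a positive amount of information per synapse.
There is no conflict with the SNR bounds.
They concern a linear readout cued by the stimulus itself, whereas our estimator works backwards in time and uses the stimuli it has already recovered.

Several ingredients of the construction are classical.
\cite{willshaw} and \cite{kanerva} store data at sparse addresses, and Kanerva stores sequences by deriving addresses from neighbouring items.
Decoding in layers goes back to \cite{cover}.
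Finite memories that wait for a run of equal inputs appear in \cite{robbins}, and synapses that filter their inputs before changing weight in \cite{elliott}.
To our knowledge, neither the exponential gain in a network nor the upper bound has been obtained before.

Section~\ref{sec:model} presents the model and two notions of lifetime.
In Section~\ref{sec:results} we bound the information that one synapse keeps about old inputs, describe the plasticity rule, and prove the main results.
Section~\ref{sec:disc} discusses their scope.
Two technical proofs are given in Appendix~\ref{app}.
Throughout, $c$ and $C$ are positive universal constants whose values may change from line to line, and logarithms are natural unless a base is shown.

\section{The model and the estimators}\label{sec:model}

\subsection{The neural network and the protocol}

The network has $N+1$ neurons.
It receives stimuli $\ldots,\xi_{-2},\xi_{-1}\in\{0,1\}^{N+1}$, whose entries $\xi^i_s$ are independent Bernoulli variables with parameter $f\in(0,1/2]$.
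It is observed at time $0$, so $\xi_{-t}$ has \emph{age} $t$.
The synapse from $j$ to $i\neq j$ sees the input $(\xi^i_s,\xi^j_s)$ at step $s$.
An input $x\in\{0,1\}^2$ has probability $p_x\ge f^2$.

\begin{definition}
A \emph{rule with $M$ states} consists of four stochastic $M\times M$ matrices $(P^x)_{x\in\{0,1\}^2}$ and an invariant probability vector $\pi$ of $\bar P=\sum_xp_xP^x$.
On input $x$, a synapse jumps according to $P^x$.
Given the stimuli, different synapses evolve independently.
The rule may depend on $N$ and $f$.
\end{definition}

The model of \cite{amitfusi} and \cite{helson}, with one presentation per stimulus, has $M=2$.
The support of $\pi$ is closed under every $P^x$, so we may assume that $\pi_k>0$ for all $k$.

Fix a synapse and write $x_t$ for its input of age $t$.
If it has law $\pi$ before receiving $x_t$, then its law at time $0$ given the inputs is
\begin{equation}\label{eq:mu}
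\mu_t=\pi P^{x_t}P^{x_{t-1}}\cdots P^{x_1},\qquad \mu_0=\pi .
\end{equation}
Since $\pi\bar P=\pi$, this is a bounded martingale for $\mathcal F_t=\sigma(x_1,\dots,x_t)$.
We call its limit $\mu_\infty$.
The \emph{synaptic matrix} $X=(X^{ij})_{i\ne j}$ is taken in the stationary regime: given all the stimuli, its entries are independent, each with its own law $\mu_\infty$.
When the network is ergodic, this is its unique invariant law.

\subsection{Presentation of the estimators}

We use two lifetimes.
The first gives the estimator a very generous cue.
Let $\mathcal C_t$ consist of the entire history of neurons $2,\dots,N+1$, together with $\xi^1_{-t+1},\dots,\xi^1_{-1}$.

\begin{definition}
For $\delta\in(0,1/2)$, the \emph{cued lifetime} $t_*(\delta)$ of a rule is the supremum of the integers $T$ such that, for every $1\le t\le T$, some estimator $\hat\xi=\hat\xi(X,\mathcal C_t)$ satisfies
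\[
p_e^y:=\Prob\big(\hat\xi\ne y\mid \xi^1_{-t}=y\big)\le\delta,\qquad y=0,1 .
\]
The \emph{free lifetime} $t_\circ$ is the supremum of the integers $T$ such that some function of $X$ alone equals $(\xi_{-1},\dots,\xi_{-T})$ with probability at least $1-N^{-2}$.
We write $T_*(\delta)$ and $T_\circ$ for the suprema of $t_*(\delta)$ and $t_\circ$ over all rules with at most $M$ states.
\end{definition}

Helson's threshold test is one of the estimators allowed in $t_*$.
If $N^2f\ge1/\delta$, then $t_\circ\le t_*(\delta)$.
An upper bound on $T_*$ and a lower bound on $T_\circ$ therefore also control every intermediate choice of cue.

The lower bounds use the following assumption, in which $C_0$ is a sufficiently large universal constant.

\begin{assumption}\label{ass}
$N\ge C_0$, \ $Nf\ge C_0\log N$, \ and \ $f^{M-5}\le2^{-12}$.
\end{assumption}

The last condition holds for every $f\le 1/2$ if $M\ge17$, and for every $M\ge6$ if $f\le 2^{-12}$.

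\subsubsection*{Main results (informal)}
\textit{Under Assumption~\ref{ass}, for fixed $\delta$ and up to constant factors,
\[
\min\Big\{f^{1-M/2}\sqrt N,\ \frac Nf\Big\}\ \lesssim\ T_*(\delta)\ \lesssim\
\min\Big\{f^{-CM}\sqrt N,\ \frac{N\log M}{f}\Big\}.
\]
Removing the cue and requiring exact recall costs at most a factor $\log N$ in the lower bound.}

\subsubsection*{A first illustration}
Take $f=1/2$.
To last for a time $T$, a stimulus should be written into about $N/T$ of the synapses of a neuron.
If these are chosen by private coin tosses, the reader does not know which they are.
The signal $N/T$ then competes with the noise $\sqrt N$ of all synapses, and this forces $T\lesssim\sqrt N$.

Suppose instead that a synapse writes only if its presynaptic neuron fires a burst of $\ell$ spikes just \emph{after} the stimulus, with $2^{-\ell}\approx1/T$.
A reader who has recovered the later stimuli knows which synapses have written.
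The noise drops to $\sqrt{N/T}$, and $T$ can be of order $N$.
Detecting the burst takes only $\ell+O(1)$ states.
The argument relies on the correlations: all the synapses leaving a neuron see the same spike train, and that train is itself stored in the network.

\section{Results}\label{sec:results}

\subsection{The conditional law of one synapse}

We fix an arbitrary rule with $M$ states and study the martingale~\eqref{eq:mu}.
The goal is to show that a synapse knows little about inputs older than $t$, even given the $t$ recent ones.

The first lemma is an analogue, conditional on the recent inputs, of the area bound of \cite{lahiri}.
Its proof uses backward compositions of random maps, as in \cite{propp}, and a set-valued martingale, as in \cite{morris}.

\begin{lemma}\label{lem:area}
For every state $k$, \ $\sum_{s\ge0}\E|\mu_{s+1}(k)-\mu_s(k)|\le2^{M+1}\pi_k$.
\end{lemma}

\begin{proof}
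Given the inputs, let $F_1,F_2,\dots$ be independent random maps of the state space such that $F_s(l)$ has law $P^{x_s}(l,\cdot)$.
Put $S_0=\{k\}$, $S_s=F_s^{-1}(S_{s-1})$ and $Y_s=\pi(S_s)$.
The pairs $(x_s,F_s)$ are i.i.d.\ and $\pi\bar P=\pi$, so $Y$ is a martingale.
Moreover $\mu_s(k)=\E[Y_s\mid x_1,x_2,\dots]$.
By Jensen's inequality it suffices to bound $\sum_s\E|Y_{s+1}-Y_s|$.

For every real $u$, the process $|Y_s-u|$ is a submartingale.
On the event $\{Y_s=u\}$, its increment is $|Y_{s+1}-Y_s|$.
Hence, for every $n$,
\[
\sum_{s<n}\E\big[\mathbf 1_{\{Y_s=u\}}|Y_{s+1}-Y_s|\big]
\le\E|Y_n-u|-|Y_0-u|\le\E|Y_n-Y_0|\le2\pi_k .
\]
Now $Y$ takes its values in the fixed set $\{\pi(S):S\subset\{1,\dots,M\}\}$, which has at most $2^M$ elements.
Summing over $u$ in this set gives the result.
\end{proof}

Information is quadratic in small increments, so we need to pass from first to higher moments.
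The next lemma is an inequality of Khinchin--Kahane type.
Its constant does not depend on the matrices, and in particular not on their time scales.

\begin{lemma}\label{lem:moment}
Let $(V,\|\cdot\|)$ be a real normed space of dimension $n$, and let $|\cdot|_*$ be a seminorm on $V$.
Let $(A_x)$ be a finite family of linear maps of $V$ with norm at most $1$.
Let $x_1,x_2,\dots$ be i.i.d.\ indices, each value having probability at least $p$, where $0<p\le1/2$.
For $v\in V$, put
\[
v_0=v,\qquad v_s=A_{x_s}v_{s-1},\qquad Z(v)=\sum_{s\ge0}|v_s|_* .
\]
Then $\|Z(v)\|_{L^4}\le p^{-Cn}\,\E Z(v)$.
\end{lemma}

The proof is in Appendix~\ref{app:moment}.
We write $\KL$ for the Kullback--Leibler divergence.

\begin{proposition}\label{prop:info}
For every rule with $M$ states and every $t\ge1$,
\[
\iota(t):=\E\,\KL(\mu_\infty\,\|\,\mu_t)\le\frac{f^{-CM}}{t}.
\]
\end{proposition}

\begin{proof}
Since $f\le1/2$, factors such as $M$ and $2^M$ can be absorbed in $f^{-CM}$.

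\medskip\noindent\textbf{1. Fourth moments.}
Let $\nu^x=\pi P^x-\pi$, so that $\mu_{s+1}-\mu_s=\nu^{x_{s+1}}P^{x_s}\cdots P^{x_1}$.
As $p_x\ge f^2$, Lemma~\ref{lem:area} gives, for all $x$ and $k$,
\begin{equation}\label{eq:L1}
\sum_{s\ge0}\E\big|(\nu^xP^{x_s}\cdots P^{x_1})(k)\big|\le f^{-2}2^{M+1}\pi_k .
\end{equation}
We apply Lemma~\ref{lem:moment} twice, with $p=f^2$.

First take column vectors with the supremum norm, $A_xg=P^xg$ and $|g|_*=\sum_x|\nu^xg|$.
For the $k$th basis vector $e_k$ we have $Z(e_k)\ge\sup_s|\mu_s(k)-\pi_k|$, and \eqref{eq:L1} bounds $\E Z(e_k)$.
Therefore
\begin{equation}\label{eq:R}
R:=\sup_{s\ge0}\max_k\frac{\mu_s(k)}{\pi_k}\qquad\text{satisfies}\qquad\|R\|_{L^4}\le f^{-CM}.
\end{equation}
Next take row vectors with the $\ell^1$ norm, $A_x\zeta=\zeta P^x$ and $|\zeta|_*=\sum_k|\zeta(k)|/\pi_k$.
Fix $x$, let $y_1,y_2,\dots$ be i.i.d.\ inputs, and put $\zeta_s=\nu^xP^{y_1}\cdots P^{y_s}$.
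For each $s$, $\zeta_s$ has the law of $\nu^xP^{x_s}\cdots P^{x_1}$.
So \eqref{eq:L1} and Lemma~\ref{lem:moment} show that $Z'=\sum_s|\zeta_s|_*$ satisfies $\|Z'\|_{L^4}\le f^{-CM}$.

\medskip\noindent\textbf{2. Second moments at a fixed age.}
For $s\le t$, the entrywise bound $|\zeta_s(l)|\le|\zeta_s|_*\pi_l$ gives
\[
|\zeta_t(k)|\le|\zeta_s|_*\,(\pi P^{y_{s+1}}\cdots P^{y_t})(k)\le|\zeta_s|_*\,R'\pi_k ,
\]
where $R'=\max_{s\le t}\max_l(\pi P^{y_{s+1}}\cdots P^{y_t})(l)/\pi_l$.
Reading $y_1,\dots,y_t$ backwards shows that $\|R'\|_{L^4}\le\|R\|_{L^4}$.
Summing over $s\le t$ gives $(t+1)|\zeta_t(k)|\le Z'R'\pi_k$.
By the Cauchy--Schwarz inequality, and after averaging over $x$,
\[
\E\big(\mu_{t+1}(k)-\mu_t(k)\big)^2\le f^{-CM}\frac{\pi_k^2}{(t+1)^2}.
\]
Martingale increments are orthogonal.
Hence there is $\Gamma=f^{-CM}\ge1$ such that $\E(\mu_\infty(k)-\mu_r(k))^2\le\Gamma\pi_k^2/(r+1)$ for all $r\ge0$ and all $k$.

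Now write $\mu_{t+r}(k)=\tilde\mu_rg$, where $g=P^{x_t}\cdots P^{x_1}e_k$ is nonnegative and $\tilde\mu$ is a copy of $\mu$ independent of $\mathcal F_t$.
Since $\pi g=\mu_t(k)$, Minkowski's inequality yields
\begin{equation}\label{eq:cond}
\E\big[(\mu_\infty(k)-\mu_{t+r}(k))^2\mid\mathcal F_t\big]\le\frac{\Gamma\,\mu_t(k)^2}{r+1},
\qquad t,r\ge0 .
\end{equation}

\medskip\noindent\textbf{3. From second moments to information.}
If $\mu_t(k)=0$, then the martingale stays at $0$.
With the convention $0/0=0$, let
\[
\chi(t)=\sum_k\E\frac{(\mu_\infty(k)-\mu_t(k))^2}{\mu_t(k)} .
\]
Then $\iota(t)\le\chi(t)$, and $\chi(t)\le\Gamma$ by \eqref{eq:cond}.
Put $\lambda=1/(16\Gamma)$ and split each term of $\chi(2t)$ according to the event $G_k=\{\mu_{2t}(k)\ge\lambda\mu_t(k)\}\in\mathcal F_{2t}$.

On $G_k$ we replace the denominator by $\lambda\mu_t(k)$ and use \eqref{eq:cond} with $r=t$.
These parts sum to at most $\Gamma/(\lambda t)$.

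Off $G_k$ we use \eqref{eq:cond} at time $2t$ with $r=0$.
The conditional expectation of the term given $\mathcal F_{2t}$ is at most
\[
\Gamma\mu_{2t}(k)\le\Gamma\lambda\,\mu_t(k)\le4\Gamma\lambda\,\frac{(\mu_{2t}(k)-\mu_t(k))^2}{\mu_t(k)},
\]
because $\mu_{2t}(k)\le\mu_t(k)/2$ there.
By Jensen's inequality, these parts sum to at most $4\Gamma\lambda\chi(t)$.
Thus
\[
\chi(2t)\le\frac{16\Gamma^2}{t}+\frac{\chi(t)}4 .
\]
By induction, $t\chi(t)\le64\Gamma^2$ whenever $t$ is a power of two.
Finally, $\iota(t)$ is the mutual information between the state of the synapse and $(x_s)_{s>t}$, given $\mathcal F_t$.
It is nonincreasing by the chain rule, so $\iota(t)\le128\Gamma^2/t$ for all $t\ge1$.
\end{proof}

\subsection{A burst-gated rule}\label{sec:rule}

The rule has integer parameters $\ell,\tau\ge1$ with $f\tau\le1$, and two probabilities $q$ and $\varepsilon$.
There is one \emph{strong} state, of weight $J=1$.
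The \emph{weak} states have weight $J=0$.
They are the pairs $(n,w)$ made of a counter $n\in\{0,\dots,\ell+1\}$ and a flag $w\in\{0,1\}$, with $w=0$ whenever $n\ge2$.
This makes $\ell+5$ states.

At each step, each synapse tosses three independent coins: \emph{reset} with probability $\varepsilon$, \emph{leak} with probability $1/\tau$, and \emph{write} with probability $q$.
A reset sends any state to $(0,0)$.
Without a reset, a strong synapse stays strong, and a weak synapse $(n,w)$ moves as follows.
\begin{itemize}
\item \emph{The presynaptic neuron is silent.}
The new counter is the postsynaptic activity, $0$ or $1$.
The new flag is $1$ if $n=\ell+1$, or if $w=1$ and there is no leak.
Otherwise it is $0$.
\item \emph{The presynaptic neuron is active.}
If $w=1$ and the write coin succeeds, the synapse becomes strong.
Otherwise the new flag is $0$, and the new counter is $n+1$ if $1\le n\le\ell$ and $0$ if not.
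\end{itemize}
So potentiation requires a postsynaptic spike, then a presynaptic burst of exactly $\ell$ spikes, then one more presynaptic spike within a delay of order $\tau$.
The presynaptic pattern has probability of order
\[
\rho=f^{\ell+1}\tau .
\]
The leak serves to tune $\rho$ between consecutive powers of $f$.

The estimator is again a threshold on a synaptic current.
Let $s=-t$ with $t>L:=\ell+\tau+1$.
Put $\eta^j_s=1$ if the sequence $\xi^j_{s+1},\xi^j_{s+2},\dots$ begins with a word $1^\ell0^m1$ with $1\le m\le\tau$, and $\eta^j_s=0$ otherwise.
With $\bar\eta=\E\eta^j_s$, the estimate of $\xi^i_s$ is
\begin{equation}\label{eq:est}
\mathbf 1\{h^i_s>N\bar\eta q/22\},\qquad h^i_s=\sum_{j\ne i}J^{ij}(\eta^j_s-\bar\eta).
\end{equation}
Stimuli of age at most $L$ are read from the counters and flags, as described in Appendix~\ref{app:rule}.

\begin{proposition}\label{prop:rule}
Under Assumption~\ref{ass}, let $4\le d\le6\log N$.
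There are parameters with $\ell+5\le M$, and an integer $T$ with
\[
c\min\Big\{f^{1-M/2}\sqrt{\frac Nd},\ \frac N{fd}\Big\}\le T\le N^2 ,
\]
for which the following holds.
For every neuron $i$ and every $1\le t\le T$, an explicit estimator of $\xi^i_{-t}$, computed from $X$ and $\xi_{-t+1},\dots,\xi_{-1}$ in time polynomial in $N$, has both error probabilities at most $2\e^{-d}$.
\end{proposition}

The proof is in Appendix~\ref{app:rule}.

\subsection{Main results}

\begin{theorem}\label{th:upper}
For all $N\ge1$, $M\ge2$, $f\in(0,1/2]$ and $\delta\in(0,1/2)$,
\[
T_*(\delta)\le\frac{C}{(1-2\delta)^2}\min\Big\{f^{-CM}\sqrt N,\ \frac{N\log M}f\Big\}.
\]
\end{theorem}

\begin{proof}
Fix a rule and put $I_t=I(\xi^1_{-t};X\mid\mathcal C_t)$.
By the chain rule, for every $T\ge0$,
\[
\sum_{t>T}I_t\le I\big((\xi^1_{-t})_{t>T};X\mid\mathcal C_{T+1}\big)
\le\E\,\KL\Big(\bigotimes_{i\ne j}\mu^{ij}_\infty\ \Big\|\ Q\Big),
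\]
where $Q$ is any law on synaptic matrices that depends only on $\mathcal C_{T+1}$.
We take $Q$ to be a product.
For a synapse not attached to neuron $1$, we use the factor $\mu^{ij}_\infty$, which is a function of $\mathcal C_{T+1}$ and contributes nothing.
For the $2N$ other synapses, we use either the uniform law or $\mu^{ij}_T$.
With Proposition~\ref{prop:info}, this gives
\begin{equation}\label{eq:sumI}
\sum_{t\ge1}I_t\le2N\log M,\qquad\qquad\sum_{t>T}I_t\le\frac{2Nf^{-CM}}T\quad(T\ge1).
\end{equation}

Let $t\le t_*(\delta)$, and let $\hat\xi$ be an estimator with both errors at most $\delta$.
Write $Q_y$ for its law given $\xi^1_{-t}=y$.
The total variation distance between $Q_0$ and $Q_1$ is at least $1-2\delta$.
Since $\xi^1_{-t}$ is independent of $\mathcal C_t$, data processing and Pinsker's inequality give
\[
I_t\ge I(\xi^1_{-t};\hat\xi)\ge f\,\KL\big(Q_1\,\|\,fQ_1+(1-f)Q_0\big)\ge\tfrac12f(1-2\delta)^2 .
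\]
The first inequality in \eqref{eq:sumI} now gives $t_*(\delta)\le4N\log M/(f(1-2\delta)^2)$.
If $t_*(\delta)\ge2$, we apply the second one with $T=\lfloor t_*(\delta)/2\rfloor$ and keep the terms $T<t\le2T$.
We obtain $T^2f(1-2\delta)^2\le4Nf^{-CM}$, which gives the other bound.
\end{proof}

\begin{remark}
The proof treats each synapse separately.
The bound therefore remains true if each synapse follows its own rule with at most $M$ states, or if some synapses are absent.
\end{remark}

\begin{theorem}\label{th:lower}
Under Assumption~\ref{ass},
\[
T_\circ\ge c\min\Big\{f^{1-M/2}\sqrt{\frac N{\log N}},\ \frac N{f\log N}\Big\},
\]
and this is achieved by a rule with binary weights and a decoder running in time polynomial in $N$.
Moreover, for $1/N\le\delta<1/2$,
\[
T_*(\delta)\ge\frac c{\log(1/\delta)}\min\Big\{f^{1-M/2}\sqrt N,\ \frac Nf\Big\}.
\]
\end{theorem}

\begin{proof}
The second bound is Proposition~\ref{prop:rule} with $d=4+\log(1/\delta)$.

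For the first, take $d=6\log N$.
Consider the event that the $(N+1)T$ estimators of Proposition~\ref{prop:rule}, fed with the true later stimuli, are all correct.
Its complement has probability at most $2(N+1)N^2N^{-6}\le N^{-2}$.
The decoder estimates $\xi_{-1}$ from $X$, then $\xi_{-2}$ from $X$ and its estimate of $\xi_{-1}$, and so on.
On the above event, induction on the age shows that it makes no error.
\end{proof}

\begin{corollary}\label{cor}
Let $N\ge C$ and $Nf\ge C_0\log N$.
\begin{enumerate}
\item If $M\ge C\log N/\log(1/f)$, then $T_*(1/4)\ge cN/f$ and $T_\circ\ge cN/(f\log N)$.
If $M\le c\log N/\log(1/f)$, then $T_\circ\le T_*(1/4)\le N^{3/4}$.
\item Let $f=N^{-\alpha}$ with $\alpha\in(0,1)$ fixed, and let $M=\lceil1/\alpha\rceil+4$.
For large $N$, the last $cN^{1+\alpha}/\log N$ stimuli can be recalled exactly without a cue.
Their entropy is at least $c\alpha$ per synapse.
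\end{enumerate}
\end{corollary}

\begin{proof}
Note that $\log N/\log(1/f)\ge1$.
In the first case of (1), and in (2), Assumption~\ref{ass} holds and $f^{M-4}\le1/N$.
So both minima in Theorem~\ref{th:lower} are attained by their second terms.
The second case of (1) follows from Theorem~\ref{th:upper}.
Finally, a stimulus has entropy at least $(N+1)f\log(1/f)$, and there are $N(N+1)$ synapses.
\end{proof}

\section{Discussion}\label{sec:disc}

Synaptic complexity and sparse coding enter our bounds mainly through the product $M\log(1/f)$.
A synapse can use its states to turn a moderately sparse spike train into a very sparse train of bursts.
The network then works as a memory with coding level $\rho$ on its presynaptic side.
The most favourable regime of \cite{amitfusi} reappears when $\rho$ is of order $\log N/N$, although the stimuli themselves may be dense.
Theorem~\ref{th:upper} shows that no other use of the states does better, apart from the constant in the exponent.
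It also shows that the $\sqrt N$ law for fixed $M$ and $f$ holds for every estimator.

The memory we obtain is sequential.
A stimulus is retrieved from those that followed it, so recall takes the form of a replay in reverse order.
We do not claim that the stimuli are attractors, or that they can be retrieved from a corrupted copy of themselves.
The counter is assumed to work without error, and our numerical constants are far too large to be read at biological network sizes.

Two quantitative gaps remain.
We locate the coefficient of $M\log(1/f)$ in the exponent only between $1/2$ and a universal constant.
Also, for dense stimuli and $M$ of order $\log N$, the free lifetime is known here only up to logarithmic factors.
It would be interesting to know whether a better decoder gives exact recall of order $N$ stimuli without a cue.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:moment}}\label{app:moment}

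We compare the mean of $Z$ with a deterministic bound on $Z$, one scale at a time.
Step~1 is a stopping argument in the manner of \cite{hj}.
Step~2 uses Peetre's $K$-functional \citep{bergh} to show that only a few scales matter.

It suffices to prove the lemma with $A_x$ replaced by $\lambda A_x$, $\lambda<1$, and $|\cdot|_*$ replaced by $|\cdot|_*+\epsilon\|\cdot\|$.
Indeed, we can then let $\epsilon\downarrow0$ and afterwards $\lambda\uparrow1$.
After this change,
\[
a(v)=\E Z(v)\qquad\text{and}\qquad\mathcal N(v)=\|Z(v)\|_{L^4}
\]
are norms, and there is a multiple $b$ of $\|\cdot\|$ such that $Z(v)\le b(v)$ surely.
Since $a(v)=|v|_*+\E\,a(A_{x_1}v)$, we have
\[
a(A_xv)\le a(v)/p,\qquad b(A_xv)\le b(v).
\]
For $r>0$, define
\[
U_r=\{v:a(v)\le1,\ b(v)\le r\},\qquad B(r)=1+\max_{v\in U_r}\mathcal N(v).
\]
The function $B$ is nondecreasing, $B(0+)=1$, and $B(\theta r)\le\theta B(r)$ for $\theta\ge1$.
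By homogeneity,
\begin{equation}\label{eq:hom}
a(v)\le a_0\ \text{ and }\ b(v)\le b_0\quad\Longrightarrow\quad\mathcal N(v)\le a_0\big(B(b_0/a_0)-1\big).
\end{equation}
We must show that $\sup_rB(r)\le p^{-Cn}$.

\medskip\noindent\textbf{1. $B$ grows sublinearly.}
We claim that
\begin{equation}\label{eq:sub}
B(\theta r)\le\gamma B(r),\qquad\text{where }\theta\ge1\text{ and }\gamma=p^{-1/4}\theta^{3/4}.
\end{equation}
If $\theta\le1/p$, then $\theta\le\gamma$ and the claim is clear.
Otherwise put $\Lambda=p\theta>1$ and take $v\in U_{\theta r}$.
The process
\[
Y_s=\sum_{u<s}|v_u|_*+a(v_s)=\E[Z(v)\mid x_1,\dots,x_s]
\]
is a nonnegative martingale with $Y_0\le1$.
Let $\sigma\ge1$ be the first time it exceeds $\Lambda$.
Then $\Prob(\sigma<\infty)\le1/\Lambda$.
If $\sigma=\infty$, then $Z(v)\le\Lambda$.
If $\sigma<\infty$, then
\[
\sum_{u<\sigma}|v_u|_*\le Y_{\sigma-1}\le\Lambda,\qquad
a(v_\sigma)\le\frac{Y_{\sigma-1}}p\le\theta,\qquad b(v_\sigma)\le\theta r .
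\]
Thus $Z(v)\le(Z(v)\wedge\Lambda)+\mathbf 1_{\{\sigma<\infty\}}\sum_{u\ge\sigma}|v_u|_*$.
The first term has fourth moment at most $\Lambda^3\,\E Z(v)\le\Lambda^3$.
For the second we use the strong Markov property and \eqref{eq:hom}.
We obtain
\[
\mathcal N(v)\le\Lambda^{3/4}+\Lambda^{-1/4}\theta\,(B(r)-1)=p\gamma+\gamma(B(r)-1).
\]
Since $\gamma\ge1/p\ge2$, we have $1+p\gamma\le\gamma$, and \eqref{eq:sub} follows.

\medskip\noindent\textbf{2. Few scales are occupied.}
Define the norm $K_r$ and the number $\kappa(r)\in(0,1]$ by
\[
K_r(v)=\min_{v=v'+v''}\Big(a(v')+\frac{b(v'')}r\Big),\qquad\kappa(r)=\max_{v\in U_r}K_r(v).
\]
We claim that, for $0<\epsilon\le1$,
\begin{equation}\label{eq:count}
\#\{m\in\mathbb Z:\kappa(2^m)\ge\epsilon\}\le n\,\lceil2\log_2(4/\epsilon)\rceil .
\end{equation}
If not, there are $r_0<\dots<r_n$ with $\kappa(r_i)\ge\epsilon$ and $r_{i+1}/r_i\ge(4/\epsilon)^2$.
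Choose $w_i\in U_{r_i}$ with $K_{r_i}(w_i)\ge\epsilon$.
By the Hahn--Banach theorem, there are linear forms $\psi_i$ with
\[
\psi_i(w_i)\ge\epsilon,\qquad|\psi_i|\le K_{r_i}\le\min(a,\,b/r_i).
\]
In particular $|\psi_i(w_j)|\le\min(1,r_j/r_i)$.
Consider the $(n+1)\times(n+1)$ matrix with entries $\sqrt{r_i/r_j}\,\psi_i(w_j)$.
Its diagonal entries are at least $\epsilon$, and its other entries have modulus at most $(\epsilon/4)^{|i-j|}$.
In each row these moduli sum to at most $2\epsilon/3$.
The matrix is therefore strictly diagonally dominant, hence invertible.
But its rank is at most $\dim V=n$, a contradiction.

\medskip\noindent\textbf{3. $B$ barely grows at the other scales.}
Write $\kappa=\kappa(r)$ and $z=z(r)=(\kappa/p)^{1/4}\ge\kappa$.
Every $v\in U_r$ can be written $v'+v''$ with $a(v')\le\kappa$ and $b(v'')\le\kappa r$.
It follows that $b(v')\le2r$ and $a(v'')\le1+\kappa$.
By \eqref{eq:hom} and \eqref{eq:sub},
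\[
\mathcal N(v')\le\kappa B(2r/\kappa)\le2zB(r),\qquad
\mathcal N(v'')\le(1+\kappa)\big(B(r/2)-1\big).
\]
Hence $B(r)\le2zB(r)+(1+z)B(r/2)$.
If $z\le1/4$, this gives $B(r)\le\e^{5z}B(r/2)$.
In all cases $B(r)\le2B(r/2)$.
Consequently
\[
\log B(r)-\log B(r/2)\le5\min(1,z(r)).
\]
We sum over $r=2^m$, $m\in\mathbb Z$, and use \eqref{eq:count}:
\[
\log\sup_rB(r)\le5\int_0^1\#\{m:\kappa(2^m)\ge pu^4\}\,du
\le5n\int_0^1\Big\lceil2\log_2\frac4{pu^4}\Big\rceil du\le Cn\log\frac1p .
\]
This proves the lemma.\qed

\subsection{Proof of Proposition~\ref{prop:rule}}\label{app:rule}

\noindent\textbf{1. Choice of parameters.}
Let $C_1=2^{15}$ and
\[
\rho_0=\max\{f^{M-4},\ C_1d/N\}.
\]
Assumption~\ref{ass} gives $\rho_0\le2^{-12}f$.
Define $\ell$ by $f^{\ell+1}\le2\rho_0<f^\ell$, and put $\tau=\lfloor2\rho_0/f^{\ell+1}\rfloor$.
Then
\[
1\le\ell\le M-5,\qquad1\le\tau<1/f,\qquad\rho_0\le\rho\le2\rho_0 .
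\]
The number $u=2\rho_0/f$ satisfies $u\le2^{-11}$ and $u<2^{1-\ell}$.
Hence
\begin{equation}\label{eq:beta}
\beta:=2(\ell+2)f^\ell\tau\le2u\big(3+\log_2(1/u)\big)\le\frac1{44}.
\end{equation}
Set
\[
q=\sqrt{\frac{C_1d}{N\rho}}\le1,\qquad\varepsilon=32q\rho f,\qquad T=\Big\lfloor\frac1{8\varepsilon}\Big\rfloor .
\]
For $N\ge C_0$ we have $f/\varepsilon=\frac1{32}\sqrt{N/(C_1d\rho)}\ge d$.
In particular $\varepsilon\le1/8$.
The stated bounds on $T$ follow from this formula for $f/\varepsilon$ and from $\rho_0\le\rho\le2\rho_0$.

\medskip\noindent\textbf{2. Description of the weight.}
Fix the synapse from $j$ to $i$ and write $J$ for its weight at time $0$.
For $m\ge1$, we say that the \emph{attempt} $(s,m)$ occurs if:
\begin{itemize}
\item $\xi^j$ reads $0\,1^\ell0^m1$ on the interval $[s,s+\ell+m+1]\subset(-\infty,-1]$;
\item there is no leak at the $m-1$ steps $s+\ell+2,\dots,s+\ell+m$;
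\item the write coin succeeds at step $s+\ell+m+1$.
\end{itemize}
Its probability is at most $qf^{\ell+1}(1-1/\tau)^{m-1}$, and these bounds sum over $m$ to $q\rho$.
The attempt is \emph{effective} if, in addition, $\xi^i_s=1$ and there is no reset in $[s,-1]$.
By the definition of the rule, $J=1$ if and only if some effective attempt occurs.

Fix $s=-t$ with $t\le T$, and let $\Sigma=\sum_{r\ge1}(1-\varepsilon)^r\xi^i_{-r}$.
Using $\e^x\le1+(\e-1)x$ on $[0,1]$, we get $\E[\e^\Sigma\mid\xi^i_s]\le\e^{1+(\e-1)f/\varepsilon}$.
So, for either value of $\xi^i_s$,
\[
\Prob(\Sigma>4f/\varepsilon\mid\xi^i_s)\le\e^{1-2f/\varepsilon}\le\e^{-d}.
\]
From now on we condition on a history of neuron $i$ with $\Sigma\le4f/\varepsilon$.
It remains to bound the conditional error probability by $\e^{-d}$.
The $N$ synapses onto $i$, each taken with its presynaptic history, are now i.i.d.
We also have
\begin{equation}\label{eq:small}
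\Prob(J=1)\le q\rho\Sigma\le\tfrac18,\qquad\Prob(\text{a reset in }[s,-1])\le\varepsilon t\le\tfrac18 .
\end{equation}

\medskip\noindent\textbf{3. Ages $t>L$: interference.}
Let $W=[s+1,s+L]$ and $\eta=\eta^j_s$.
Since $(1-f)^\tau\ge(1-f)^{1/f}\ge1/4$, we have
\[
\bar\eta=f^{\ell+1}\sum_{m=1}^\tau(1-f)^m\in[\rho/4,\rho].
\]
Let $G$ be the event that some effective attempt has its interval disjoint from $W$.
It is independent of $\eta$, it implies $J=1$, and $\Prob(G)\le1/8$.

For each $m$, at most $L+\ell+m+1$ attempts have an interval meeting $W$.
The probability that one of them occurs is therefore at most
\[
\sum_{m\ge1}(L+\ell+m+1)\,qf^{\ell+1}(1-1/\tau)^{m-1}=2Lq\rho\le q\beta .
\]
Thus
\begin{equation}\label{eq:uncond}
\Prob(G)\le\Prob(J=1)\le\Prob(G)+q\beta .
\end{equation}

Next condition on $\eta=1$, and on the word $1^\ell0^m1$ that realises it on $[s+1,s_1]$.
The other presynaptic bits remain independent Bernoulli variables.
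An attempt that meets $W$ and starts at $s'\ne s$ is of one of three kinds.
\begin{itemize}
\item $s'<s$.
Its burst cannot contain $s+1$, because it would then be longer than $\ell$.
So its last spike is at $s+1$.
Such attempts have total probability at most $qf^\ell\tau$.
\item $s<s'\le s_1$.
An attempt begins with the word $01$, so $s'=s_1-1$.
The total probability is again at most $qf^\ell\tau$.
\item $s_1<s'\le s+L$.
There are at most $\tau$ such starting times, so the total probability is at most $\tau q\rho\le qf^\ell\tau$.
\end{itemize}
The sum of these bounds is at most $q\beta$.

\medskip\noindent\textbf{4. Ages $t>L$: the signal.}
Let $\Delta=\Prob(J=1\mid\eta=1)-\Prob(J=1)$.
If $\xi^i_s=0$, no attempt starting at $s$ is effective.
Step~3 and \eqref{eq:beta} then give $\Delta\le q\beta\le q/44$.

Suppose that $\xi^i_s=1$.
Let $A$ be the event that $\eta=1$ and that the leak and write coins are as required for the corresponding attempt starting at $s$.
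Then
\[
\Prob(A\mid\eta=1)\ge q(1-1/\tau)^{\tau-1}\ge q/\e .
\]
Let $D$ be the event that $\xi^j_s=0$, there is no reset in $[s,-1]$, and $G$ fails.
By \eqref{eq:small}, $\Prob(D)\ge1/4$.
The pair $(A,\eta)$ depends only on the presynaptic bits and the leak and write coins in $W$, so it is independent of $(G,D)$.
On $A\cap D$ we have $J=1$.
Hence $\Prob(J=1\mid\eta=1)\ge\Prob(G)+q/(4\e)$, and \eqref{eq:uncond} gives
\[
\Delta\ge\frac q{11}-\frac q{44}=\frac{3q}{44}.
\]

The current $h^i_s$ in \eqref{eq:est} is a sum of $N$ i.i.d.\ variables.
Each has mean $\bar\eta\Delta$, has variance at most $\bar\eta$, and lies in an interval of length $1$.
An error requires a deviation of at least $N\bar\eta q/44$ from the mean, in a given direction.
By Bernstein's inequality, its probability is at most
\[
\exp\Big(-\frac{N\bar\eta q^2}{3\cdot44^2}\Big)\le\exp\Big(-\frac{N\rho q^2}{C_1}\Big)=\e^{-d}.
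\]

\medskip\noindent\textbf{5. Ages $t\le L$.}
Let $\omega$ be the word formed by the first $t-1$ letters of $1^\ell000\cdots$.
Call $j$ a \emph{witness} if $\xi^j$ reads $\omega$ on $[s+1,-1]$ and the synapse from $j$ to $i$ is weak, with counter $t$ when $t\le\ell+1$, or with flag $1$ when $t\ge\ell+2$.
We estimate $\xi^i_s$ by $1$ if there is a witness, and by $0$ otherwise.
By the definition of the rule, a witness can exist only if $\xi^i_s=1$.

Assume that $\xi^i_s=1$.
Let $A'$ be the event that $\xi^j$ reads $\omega$ on $[s+1,-1]$ and that there is no leak in $[s+\ell+2,-1]$.
Then
\[
\Prob(A')\ge f^\ell(1-f)^\tau(1-1/\tau)^{\tau-1}\ge\frac{f^\ell}{4\e}.
\]
On $A'$, no attempt ends after $s+1$.
So on $A'$ the neuron $j$ is a witness unless one of four events occurs:
\begin{itemize}
\item $\xi^j_s=1$;
\item there is a reset in $[s,-1]$;
\item an effective attempt ends at or before $s$;
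\item an attempt ends at $s+1$.
\end{itemize}
Given $A'$, their probabilities are at most $1/2$, $1/8$, $1/8$ and $qf^\ell\tau\le1/44$.
Each $j$ is thus a witness with probability at least $f^\ell/(20\e)\ge\rho/55$, independently of the others.
The probability that there is none is at most $\e^{-N\rho/55}\le\e^{-d}$.

Since $L$ and $T$ are polynomial in $N$, both estimators run in polynomial time.\qed

\end{document}
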